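# A Two-Point Proof that Selectivity Functions are Learnable

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the theorem of Hu et al. that the selectivity functions of a range space are agnostically learnable exactly when its VC-dimension is finite. The proof rests on one identity: the squared error of a data distribution is the expected product of the errors of two points drawn independently from it. It therefore suffices to control pairs of points, and a training set can distinguish only polynomially many pairs. The argument is self-contained and uses no fat-shattering dimension, contraction inequality, or martingale concentration. For constant VC-dimension $\lambda$ and any family of data distributions, it gives a training size of $\tilde O(1/\epsilon^2)$. This implies the original bound of $\tilde O(1/\epsilon^{\lambda+3})$ and matches the later bound of Anderson and Benedikt.

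## 1 INTRODUCTION

In this paper, we revisit the question of why query selectivities can be learned from examples. The selectivity of a query is the fraction of the data that it returns. A query-driven estimator sees past queries with their selectivities, fits a data distribution to them, and uses that distribution to answer new queries. Hu et al. [10] proved that such an estimator generalizes whenever the query class has finite VC-dimension.

The obstacle is that data distributions form an infinite-dimensional family, even for interval queries on a line. Hu et al. overcome it by bounding a fat-shattering dimension with orderings of low crossing number. Anderson and Benedikt [2] obtain a better bound through Rademacher mean width, which is the simplest earlier route that we know. Both proofs bound a complexity measure of a real-valued class and then appeal to general theorems that turn this bound into a learning guarantee.

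**Our Contributions.** We give a direct proof in three steps.

- **Reduction to pairs.** The squared loss is not linear in the data distribution $D$, but it is linear in $D\times D$. Hence no distribution overfits more than the worst pair of points.
- **A union bound over cells.** On a given list of queries, a pair of points matters only through the two cells of the queries' Venn diagram that contain it.
- **Counting cells.** Finite VC-dimension allows only polynomially many cells.

The first step is two lines long, and it is the only one in which data distributions appear. The other two are the classical argument for Boolean classes, whose learnability is itself a special case of the theorem. We prove all three steps, and the converse, without invoking any result of learning theory. Each ingredient has been used elsewhere, as Section 4 records. Our contribution is the observation that together they suffice.

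**Roadmap.** Section 2 states the theorem, lists its consequences, and proves it. Section 3 considers other loss functions. Section 4 compares the proof with earlier ones, and Section 5 concludes.

## 2 LEARNABILITY OF SELECTIVITY FUNCTIONS

Let $\Sigma=(X,\mathcal R)$ be a *range space*, that is, a set $X$ of points with a family $\mathcal R$ of subsets called *ranges*. Write $\mathbf 1_R$ for the indicator of $R$. A distribution $D$ on $X$ has the *selectivity function*
$$s_D(R)=\mathbb E_{x\sim D}[\mathbf 1_R(x)].$$
For a nonempty family $\mathscr D$ of distributions, let $\mathcal S_{\Sigma,\mathscr D}=\{s_D: D\in\mathscr D\}$.

### 2.1 The Learning Framework

**Learnability.** We use the model of [10]. An *example* is a pair $z=(R,s)\in\mathcal R\times[0,1]$. The learner receives independent examples $z_i=(R_i,s_i)$, $1\le i\le n$, from an unknown distribution $Q$. The labels need not agree with any data distribution. The true and empirical errors of $s_D$ are
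$$\mathrm{er}_Q(s_D)=\mathbb E_{(R,s)\sim Q}\,(s_D(R)-s)^2,\qquad \widehat{\mathrm{er}}(s_D)=\frac1n\sum_{i=1}^n(s_D(R_i)-s_i)^2 .$$
A procedure *$(\epsilon,\delta)$-learns* from $n$ examples if, for every $Q$, its output $H\in\mathcal S_{\Sigma,\mathscr D}$ satisfies
$$\Pr\Big[\mathrm{er}_Q(H)\ge\inf_{D\in\mathscr D}\mathrm{er}_Q(s_D)+\epsilon\Big]\le\delta .$$
The family is *$\epsilon$-learnable* with training size $n_0(\epsilon,\delta)$ if some procedure does this for all $\delta\in(0,1)$ and all $n\ge n_0(\epsilon,\delta)$. It is *learnable* if it is $\epsilon$-learnable for every $\epsilon>0$.

We make the usual measurability convention: the relation $x\in R$ is jointly measurable, and the suprema over points taken below are measurable. After completing the measures, this is automatic when $X$ and $\mathcal R$ are standard Borel spaces and the relation is Borel.

**VC dimension.** A set $P\subseteq X$ is *shattered* if each of its subsets has the form $P\cap R$ with $R\in\mathcal R$. The supremum of the sizes of finite shattered sets is $\mathsf{VC\text{-}dim}(\Sigma)$.

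**Theorem 2.1.** *Let $\Sigma$ be a range space, let $\mathscr D$ be a nonempty family of distributions on $X$, and let $\epsilon\in(0,1)$.*

*(i) Suppose $\mathsf{VC\text{-}dim}(\Sigma)=\lambda<\infty$, and put $k=2^{\lambda+1}$. Then $\mathcal S_{\Sigma,\mathscr D}$ is $\epsilon$-learnable with training size*
$$n_0(\epsilon,\delta)=\left\lceil\frac{144}{\epsilon^2}\left(2k\ln\frac{864k}{\epsilon^2}+\ln\frac2\delta\right)\right\rceil. \tag{1}$$

*(ii) If $\mathsf{VC\text{-}dim}(\Sigma)=\infty$ and $\mathscr D$ contains all point masses, then $\mathcal S_{\Sigma,\mathscr D}$ is not learnable.*

**Remark.** As in [10], $\tilde O$ treats $\lambda$ as a constant and hides factors polylogarithmic in $1/\epsilon$ and $1/\delta$. Thus (1) is $\tilde O(1/\epsilon^2)$, and in particular $\tilde O(1/\epsilon^{\lambda+3})$.

The condition on $\mathscr D$ in (ii) is left implicit in [10], whose proof of the converse (Lemma 2.7 there) picks point masses from $\mathscr D$. Some condition is necessary, since a family with one member is always learnable.

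### 2.2 Implications of Theorem 2.1

Given a list of $m$ ranges, call two points equivalent if they lie in the same ranges of the list. The equivalence classes are the *cells* of the list. Let $N(m)$ be the largest number of cells of any list of $m$ ranges. The proof of (i) uses the VC-dimension only through the bound
$$N(m)\le(m+1)^k\quad\text{for all } m. \tag{2}$$
So (1) holds for every $k\ge1$ that satisfies (2).

**Orthogonal Range Queries:** On a line, $m$ intervals have at most $2m+1$ cells. Boxes in $\mathbb R^d$ therefore have $N(m)\le(2m+1)^d$, and we can take $k=2d$.

**Linear Inequality Queries:** The standard count for hyperplane arrangements [12] gives $N(m)\le\sum_{i\le d}\binom mi$ for halfspaces in $\mathbb R^d$, so we can take $k=d$.

**Distance-Based Queries:** The map $x\mapsto(x,\|x\|^2)$ turns ball queries into halfspace queries in $\mathbb R^{d+1}$, so we can take $k=d+1$.

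In all three cases the training size is $d/\epsilon^2$ up to logarithmic factors, as also follows from [2].

### 2.3 Proof of Theorem 2.1

For points $x,y\in X$ and an example $z=(R,s)$, define
$$g_{xy}(z)=(\mathbf 1_R(x)-s)(\mathbf 1_R(y)-s)\in[-1,1].$$
Let $\Delta$ be the largest sampling error among these functions:
$$\Delta=\sup_{x,y\in X}\left|\frac1n\sum_{i=1}^n g_{xy}(z_i)-\mathbb E_{z\sim Q}\,g_{xy}(z)\right|.$$
This one quantity controls all data distributions.

**Lemma 2.2.** *Every distribution $D$ on $X$ satisfies $|\widehat{\mathrm{er}}(s_D)-\mathrm{er}_Q(s_D)|\le\Delta$.*

*Proof.* Draw $x$ and $y$ independently from $D$. The two factors of $g_{xy}(R,s)$ are independent, and each has mean $s_D(R)-s$. Hence
$$(s_D(R)-s)^2=\mathbb E_{x,y\sim D}\;g_{xy}(R,s). \tag{3}$$
So $\widehat{\mathrm{er}}(s_D)-\mathrm{er}_Q(s_D)$ is an average of the differences that appear in the definition of $\Delta$. □

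Next we bound $\Delta$ by a union bound over pairs of cells.

**Lemma 2.3.** *For every $\alpha>0$, $\;\Pr[\Delta\ge\alpha]\le 2N(2n)^2e^{-n\alpha^2/8}$.*

*Proof.* Draw a second, independent sample $z'_1,\dots,z'_n$ from $Q$, and put $a_i^{xy}=g_{xy}(z_i)-g_{xy}(z'_i)\in[-2,2]$. Then $n\Delta=\sup_{x,y}|\mathbb E_{z'}\sum_i a_i^{xy}|$. Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. For $t>0$,
$$\mathbb E\,e^{tn\Delta}\;\le\;\mathbb E\sup_{x,y}e^{t|\sum_i a_i^{xy}|}\;=\;\mathbb E\sup_{x,y}e^{t|\sum_i\sigma_i a_i^{xy}|}. \tag{4}$$
The inequality is Jensen's. The equality holds because exchanging $z_i$ with $z_i'$ preserves the joint distribution of the samples and negates $a_i^{xy}$ for all $x,y$ at once.

Now fix both samples. The vector $(a_1^{xy},\dots,a_n^{xy})$ depends only on the cells of $x$ and $y$ among the $2n$ sampled ranges, so it takes at most $N(2n)^2$ values. For each value $a$, the inequalities $e^{|u|}\le e^u+e^{-u}$ and $\cosh u\le e^{u^2/2}$ give
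$$\mathbb E_\sigma\, e^{t|\sum_i\sigma_ia_i|}\le2\prod_{i=1}^n\cosh(ta_i)\le2e^{2nt^2}.$$
Bounding the last supremum in (4) by the sum over these values, we get $\mathbb E\,e^{tn\Delta}\le2N(2n)^2e^{2nt^2}$. By Markov's inequality, $\Pr[\Delta\ge\alpha]\le 2N(2n)^2e^{2nt^2-tn\alpha}$. Take $t=\alpha/4$. □

It remains to count the cells.

**Lemma 2.4.** *If $\mathsf{VC\text{-}dim}(\Sigma)=\lambda$ and $k=2^{\lambda+1}$, then $N(m)\le(m+1)^k$.*

*Proof.* Take any $k$ ranges and index them as $R_S$, for $S\subseteq\{0,\dots,\lambda\}$. If for every $j\in\{0,\dots,\lambda\}$ some point $x_j$ lay in exactly those $R_S$ with $j\in S$, then $x_0,\dots,x_\lambda$ would be $\lambda+1$ shattered points. So for some $j$ there is no such point, which means that
$$\prod_{S\ni j}\mathbf 1_{R_S}\prod_{S\not\ni j}(1-\mathbf 1_{R_S})=0\quad\text{on }X.$$
Expanding shows that a product of any $k$ range indicators is a linear combination of its shorter subproducts.

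Now take $m$ ranges. The indicator of each cell is a product of factors $\mathbf 1_{R_i}$ or $1-\mathbf 1_{R_i}$. After expanding and repeatedly shortening, it becomes a linear combination of products of fewer than $k$ of the $\mathbf 1_{R_i}$. There are at most $(m+1)^k$ such products, counting the empty one. Cells are nonempty and disjoint, so their indicators are linearly independent. Hence there are at most $(m+1)^k$ cells. □

*Proof of Theorem 2.1(i).* The learner returns any $H\in\mathcal S_{\Sigma,\mathscr D}$ whose empirical error is within $\epsilon/3$ of the infimum. By Lemma 2.2,
$$\mathrm{er}_Q(H)\le\widehat{\mathrm{er}}(H)+\Delta\le\inf_{D\in\mathscr D}\mathrm{er}_Q(s_D)+\frac\epsilon3+2\Delta .$$
So the learner can fail only if $\Delta\ge\epsilon/3$. By Lemmas 2.3 and 2.4, this has probability at most $2(3n)^{2k}e^{-n\epsilon^2/72}$. Apply $u\le ce^{u/c}$ with $u=3n$ and $c=864k/\epsilon^2$. The probability is then at most $2c^{2k}e^{-n\epsilon^2/144}$, which is at most $\delta$ for all $n\ge n_0(\epsilon,\delta)$. □

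We now turn to the converse, where the learner is forced to guess the labels of unseen queries.

**Lemma 2.5.** *Suppose that $N(m)=2^m$ and that $\mathscr D$ contains all point masses. Then no procedure $(\frac1{16},\frac1{16})$-learns from $n\le m/2$ examples.*

*Proof.* Choose ranges $R_1,\dots,R_m$ and points $x_b$, for $b\in\{0,1\}^m$, with $\mathbf 1_{R_i}(x_b)=b_i$. Let $Q_b$ be uniform on the $m$ examples $(R_i,b_i)$. The point mass at $x_b$ has error $0$ under $Q_b$.

Choose $b$ uniformly at random, train on $Q_b$, and test the output $H$ on an independent uniform index $i$. With probability at least $1-n/m\ge\frac12$, this index did not occur in training. In that case $b_i$ is a fair bit independent of $h=H(R_i)$, and the expected loss is $\frac12h^2+\frac12(1-h)^2\ge\frac14$.

Thus some $b$ has $\mathbb E\,\mathrm{er}_{Q_b}(H)\ge\frac18$. Errors are at most $1$, so $p=\Pr[\mathrm{er}_{Q_b}(H)\ge\frac1{16}]$ satisfies $p+\frac{1-p}{16}\ge\frac18$. This gives $p\ge\frac1{15}>\frac1{16}$. □

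*Proof of Theorem 2.1(ii).* For any $m$, index a shattered set of $2^m$ points as $\{x_b: b\in\{0,1\}^m\}$. Choose $R_i$ to contain $x_b$ exactly when $b_i=1$. These ranges have $2^m$ cells, so Lemma 2.5 rules out every training size. □

**Remark.** Lemma 2.5 also shows that the exponential dependence on $\lambda$ in (1) is unavoidable in general. Let $X=\{0,1\}^m$ with $m=2^\lambda$, and take the ranges $\{x:x_i=1\}$. There are only $2^\lambda$ ranges, so the VC-dimension is at most $\lambda$, yet more than $2^{\lambda-1}$ examples are needed.

## 3 OTHER LOSS FUNCTIONS

Theorem 2.1 concerns the squared loss. A remark in [10] mentions two alternatives, which we discuss for completeness.

**Absolute loss.** Use $r=\lceil9/\epsilon^2\rceil$ points in place of two, and set
$$g_{x_1\dots x_r}(R,s)=\Big|\frac1r\sum_{j=1}^r\mathbf 1_R(x_j)-s\Big|.$$
For independent $x_j\sim D$, the average has mean $s_D(R)$ and standard deviation at most $1/(2\sqrt r)\le\epsilon/6$. Hence (3) is replaced by
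$$0\le\mathbb E\,g_{x_1\dots x_r}(R,s)-|s_D(R)-s|\le\epsilon/6 .$$
With $\Delta$ defined by these functions, the true and empirical absolute errors of any $s_D$ differ by at most $\Delta+\epsilon/6$. The proof of Lemma 2.3, applied to $r$-tuples of cells, gives $\Pr[\Delta\ge\epsilon/6]\le2N(2n)^re^{-n\epsilon^2/288}$. As before, minimizing the empirical error to within $\epsilon/3$ succeeds, now with $\tilde O(1/\epsilon^4)$ examples. This is within $\tilde O(1/\epsilon^{\lambda+3})$ for every $\lambda\ge1$.

**Worst-case loss.** Here no distribution-free guarantee is possible. Let $X=\{x,y\}$ have the ranges $\emptyset$ and $\{x\}$, and let $\mathscr D$ contain both point masses. For $b\in\{0,1\}$, let $Q_b$ return $(\{x\},b)$ with probability $1/(2n)$, and $(\emptyset,0)$ otherwise. With probability at least $1/2$ the learner sees only $(\emptyset,0)$. Its prediction for $\{x\}$ is then off by at least $1/2$ for one value of $b$, whereas a point mass makes no error.

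## 4 RELATED WORK

**Learnability of selectivity functions.** The theorem is due to Hu et al. [10]. They bound the fat-shattering dimension using a theorem of Chazelle and Welzl [7], and then apply the learning theorems of Alon et al. [1] and Bartlett and Long [4]. Wu et al. [20] extend the result to signed measures, and Shen et al. [17] study an online version.

The closest work is that of Anderson and Benedikt [2]. Following Ben Yaacov [6], they bound the Rademacher mean width of a class of expectations, deduce uniform convergence, and then deduce learnability. Their Theorem 16 applies in a more general setting and already gives a bound of the order of (1). We claim no improvement on their rate.

Specialized to range spaces, the shortest form of that approach known to us chains together textbook facts [5, 15]:

1. Symmetrization and McDiarmid's inequality reduce the problem to the Rademacher complexity of the loss class.
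2. The Ledoux–Talagrand contraction inequality removes the square.
3. Invariance under convex hulls replaces distributions by points.
4. Massart's lemma and a count of cells bound what is left.

Our proof keeps the symmetrization and the count of cells. Identity (3) does the work of steps 2 and 3. Since it applies to the loss itself, the exponential-moment calculation behind Massart's lemma then gives the tail bound directly, and McDiarmid's inequality is not needed either. Table 1 summarizes the comparison.

| Proof | How distributions are handled | How the loss is bounded | Training size |
|---|---|---|---|
| Hu et al. [10] | Low-crossing orderings | Fat-shattering theorems | $\tilde O(1/\epsilon^{\lambda+3})$ |
| Rademacher approach (textbook form) | Mean width of averages | Contraction, symmetrization, McDiarmid, Massart | $\tilde O(1/\epsilon^2)$ |
| This paper | Identity (3) | Lemma 2.3 | $\tilde O(1/\epsilon^2)$ |

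*Table 1: Proofs of the upper bound.*

**Quadratic losses.** The idea behind (3) is known in other settings. For binary labels, $g_{xy}$ indicates that $x$ and $y$ both disagree with the label. This is the *joint error*, or *tandem loss*, used in the PAC-Bayesian analysis of majority votes [8, 11]. Lemma 2.2 is also an infinite-dimensional form of an argument of Greenshtein and Ritov [9], who control the squared risk over an $\ell_1$ ball by the largest entrywise error of an empirical second-moment matrix.

**Learning theory.** Lemma 2.3 is the double-sample argument of Vapnik and Chervonenkis [19] in its standard exponential-moment form. Lemma 2.4 combines Assouad's duality argument [3] with the linear-algebra proof of the Sauer–Shelah lemma [13, 16], as presented by Smolensky [18]. The converse uses the same duality and the usual no-free-lunch argument [15]. Replacing a mixture by a small random sample, as in Section 3, is Maurey's method, which Schapire et al. [14] used for generalization bounds.

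## 5 CONCLUSIONS AND FUTURE WORK

Under the squared loss, a training set that is accurate for all pairs of points is accurate for all data distributions. This observation makes the learnability of selectivity functions only two lines harder to prove than the learnability of Boolean classes. For the absolute loss our argument gives $\tilde O(1/\epsilon^4)$, whereas the contraction inequality gives $\tilde O(1/\epsilon^2)$. It would be interesting to close this gap with an equally direct argument, and to find one for relative measures such as Q-error.
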